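# On the limit laws of the error of randomly-shifted lattice rules in two or more dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a smooth function of one variable, the error of a randomly-shifted lattice rule is asymptotically a Bernoulli polynomial of a uniform random variable. We extend this theorem to all two-dimensional projection-regular rules, for smooth integrands whose relevant mixed derivative has a nonzero integral. We determine every limit law along rules whose points become uniformly distributed, and give a necessary and sufficient condition for a central limit theorem. In high dimension the situation is very different. Given a centered law with finite variance and a tolerance, we construct rules with a prime number of points, in every sufficiently large dimension, whose normalized error has a limit within that tolerance of the law. These rules converge at rate $1/n$ up to logarithmic factors, and the same rules work for every smooth integrand satisfying one non-vanishing condition. With infinitely many variables, every probability law on the line is an exact limit for the single integrand $\exp(\sum_j u_j/j^2)$.

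**AMS subject classifications:** Primary 62E20; secondary 60F05, 65C05.

**Keywords and phrases:** Quasi-Monte Carlo, lattice rule, limit theorem, continued fraction, confidence interval.

## 1. Introduction

Many simulation problems reduce to computing an integral
$$\mu=\int_{[0,1)^s}f(\mathbf u)\,d\mathbf u .$$
A randomly-shifted lattice rule translates $n$ lattice points by one uniform random vector $\mathbf U$, modulo 1, and averages $f$ over them. Confidence intervals usually come from a few independent shifts, so their reliability depends on the law of the error $g_n(\mathbf U)$ for a single shift.

L'Ecuyer, Munger and Tuffin (2010, Theorem 2 and Proposition 3) found the limit of this law for $s=1$. If $f$ is smooth and $f^{(m-1)}$ is its first derivative with different values at 0 and 1, then $n^mg_n(U)$ converges in law to a multiple of $B_m(U)$, where $B_m$ is the Bernoulli polynomial. For $s\ge2$, they treated sums of univariate functions, and isolated a further error term $E_2$ whose limit they could not identify. They noted that $E_2$ can have nearly any distribution if $f$ may change with $n$, and left open whether this can happen for a fixed smooth $f$ (their Section 6.2). Later work on confidence intervals lets the number of shifts grow (Nakayama and Tuffin, 2021) or proceeds experimentally (L'Ecuyer *et al.*, 2023).

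The closest limit theorems come from Diophantine approximation. Beck (2014) proved central limit theorems (CLTs) for quadratic irrational rotations, and Levin (2013) for the number of points of an algebraic lattice in a random box. Huveneers (2009), Conze, Isola and Le Borgne (2019), and Conze and Le Borgne (2022) proved CLTs along subsequences for sums over rotations. They split these sums into weakly dependent pieces indexed by continued fraction convergents, an idea that we also use. When the rotation and the test box are random as well, the limit is Cauchy (Dolgopyat and Fayad, 2012). In the opposite direction, Volný (1990) and Durieu and Volný (2010) showed that the ergodic sums of a Baire-generic function have every law as a subsequential limit. None of these results describes the limit laws for a given smooth integrand over all choices of lattice.

We first give such a description for $s=2$, for every order $m$, assuming that $\partial_1^m\partial_2^mf$ has a nonzero integral. Uniformly over all projection-regular lattices, the error behaves like a sum of independent terms, one for each line of the dual lattice (Theorem 3). It is asymptotically normal exactly when no partial quotient of the generator dominates the others (Corollary 4). Along rules whose points become uniformly distributed, the limits are exactly the independent sums of a normal variable, a series of Bernoulli polynomials of degree $2m$, and at most two explicit boundary terms, with a sign restriction when $m$ is even (Theorem 5).

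We then answer the question about a fixed integrand, for $m=1$. In high dimension the integrand need not be specially designed, because the lattice alone can shape the distribution. For prime $n$, any centered law with finite variance can be approximated by the limit law of rules with a nearly optimal rate, once $s$ is large enough in terms of the law and the tolerance (Theorem 6). This holds for all smooth integrands satisfying one non-vanishing condition, such as $u_1\cdots u_s$. For $s=\infty$, under a similar condition, every law is an exact limit (Corollary 11). In each fixed dimension $s\ge2$, every law is a subsequential limit for one specially constructed smooth function (Proposition 12). All three statements also hold for $E_2$. We do not classify the limit laws of a given integrand in a fixed dimension $s\ge3$.

Section 2 fixes the notation. Section 3 treats two-dimensional integrals, and Section 4 treats higher dimensions. Theorem 3 is proved in Appendix A.

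## 2. Randomly-shifted lattice rules

### 2.1. Definitions

All our rules are projection-regular. Equivalently, their points are $k\mathbf a/n \bmod 1$ for $0\le k<n$, where each coordinate of the integer vector $\mathbf a$ is coprime with $n$. The dual lattice is
$$L^*=\{\mathbf h\in\mathbb Z^s:\mathbf h\cdot\mathbf a\equiv0 \pmod n\}.$$
In a sequence of rules we always assume that $n\to\infty$. The sequence is *convergent* if the length of the shortest nonzero dual vector tends to infinity. By Weyl's criterion, this means that the points become uniformly distributed.

We write $e(x)=\exp(2\pi\mathrm ix)$, $\bar h=\max(1,|h|)$, and $r(\mathbf h)=\prod_j\bar h_j$. The maximum norm of a vector is $\|\cdot\|$. The variables $V$, $V'$, $V_k$, and so on, are independent and uniform on $[0,1)$. Positive constants $c,C$ may change from line to line.

The Wasserstein distance $W_2$ between two laws is the least $L^2$ distance between random variables with these laws. Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments.

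For $m\ge1$, let $\mathcal F_{s,m}$ be the class of real functions on $[0,1]^s$ with the following two properties. All mixed derivatives of order at most $m$ in each variable are continuous. For each $j$ and $0\le k\le m-2$, the derivative $\partial_j^kf$ has the same values on the faces $u_j=0$ and $u_j=1$. The second condition is empty for $m=1$. For $t\le s$, put
$$\Delta_t(f)=\int\partial_1^m\cdots\partial_t^mf(\mathbf u)\,d\mathbf u .$$
When $m=1$, $\Delta_s(f)$ is the alternating sum of $f$ over the corners of the cube.

### 2.2. Integration error

The error has the standard $L^2$ expansion (Sloan and Joe, 1994)
$$g_n(\mathbf u)=\frac1n\sum_{k=0}^{n-1}f\big((k\mathbf a/n+\mathbf u)\bmod1\big)-\mu=\sum_{\mathbf 0\ne\mathbf h\in L^*}\hat f(\mathbf h)e(\mathbf h\cdot\mathbf u).\tag{1}$$
Let $\sigma^2=\operatorname{Var}[g_n(\mathbf U)]$. The term $E_2$ is the average of $g_n$ over the grid cube of side $1/n$ containing $\mathbf U$. No point crosses the boundary while the shift stays in this cube, so
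$$|g_n(\mathbf U)-E_2|\le n^{-1}\sum_j\|\partial_jf\|_\infty.\tag{2}$$

**Lemma 1.** *Let $f\in\mathcal F_{s,m}$ and $\mathfrak u=\{j:h_j\ne0\}$. With $\partial_{\mathfrak u}=\prod_{j\in\mathfrak u}\partial_j$, we have*
$$\hat f(\mathbf h)=\int\partial_{\mathfrak u}^mf(\mathbf u)\prod_{j\in\mathfrak u}\frac{e(-h_ju_j)-1}{(2\pi\mathrm ih_j)^m}\,d\mathbf u.$$
*Hence $|\hat f(\mathbf h)|\le Cr(\mathbf h)^{-m}$. If $\mathfrak u=\{1,\dots,t\}$ and $\min_{j\le t}|h_j|\to\infty$, then $\hat f(\mathbf h)\prod_{j\le t}(2\pi\mathrm ih_j)^m\to(-1)^t\Delta_t(f)$.*

*Proof.* Integrate by parts $m$ times in each variable of $\mathfrak u$. Only the last boundary term survives, and writing it as an integral gives the $-1$. For the limit, expand the product and apply the Riemann–Lebesgue lemma. □

## 3. Error distribution for two-dimensional integrals

In this section, $f\in\mathcal F_{2,m}$ is fixed and $\Delta=\Delta_2(f)\ne0$. We may take $\mathbf a=(1,a)$ with $0<a<n$. Constants may depend on $f$ and $m$, but not on the rule.

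### 3.1. Lines of the dual lattice

Let $\mathcal P$ contain one vector from each pair $\pm\mathbf h$ of primitive vectors of $L^*$. Grouping (1) by lines gives
$$g_n(\mathbf U)=\sum_{\mathbf h\in\mathcal P}\psi_{\mathbf h}(\mathbf h\cdot\mathbf U),\qquad \psi_{\mathbf h}(v)=\sum_{k\ne0}\hat f(k\mathbf h)e(kv).$$
Define the *weight* $w(\mathbf h)=n/r(\mathbf h)$, and let $\tau^2=\sum_{\mathbf h\in\mathcal P}w(\mathbf h)^{2m}$. By Lemma 1,
$$n^m|\hat f(k\mathbf h)|\le Cw(\mathbf h)^m/|k|.\tag{3}$$
Up to sign, the vectors of $\mathcal P$ on the axes are $(n,0)$ and $(0,n)$, both of weight 1. For all others, Lemma 1 gives
$$\psi_{\mathbf h}=\frac{\Phi_{\mathbf h}}{(h_1h_2)^m},\qquad\Phi_{\mathbf h}(v)=\sum_{k\ne0}\frac{J(k\mathbf h)e(kv)}{(2\pi\mathrm ik)^{2m}},\tag{4}$$
where
$$J(\mathbf h)=\int\partial_1^m\partial_2^mf(\mathbf u)\,(1-e(-h_1u_1))(1-e(-h_2u_2))\,d\mathbf u.$$
Since $J$ is bounded, the $\Phi_{\mathbf h}$ lie in a compact set for the uniform norm. Also $|J(k_0\mathbf h)|\ge|\Delta|/2$ for a large fixed $k_0$, so $\|\Phi_{\mathbf h}\|_2\ge c$.

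If both $|h_1|$ and $|h_2|$ tend to infinity, then $\Phi_{\mathbf h}$ converges uniformly to
$$\Phi(v)=-\Delta B_{2m}(v)/(2m)!.$$
If $h_j=q\ge1$ is fixed and the other coordinate tends to infinity in absolute value, it converges uniformly to
$$\Phi_{j,q}(v)=\frac1{(2m)!}\int\partial_1^m\partial_2^mf(\mathbf u)\,\big[B_{2m}((v-qu_j)\bmod1)-B_{2m}(v)\big]\,d\mathbf u.$$
Both statements follow termwise from (4), the Riemann–Lebesgue lemma, and the Fourier series of $B_{2m}$.

We recall the classical link with continued fractions (Niederreiter, 1992). Write $a/n=[0;b_1,\dots,b_T]$, allowing $b_T=1$. Let $p_i/q_i$ be the convergents and $\rho_i=|q_ia-p_in|$. The primitive dual vectors are $(pn-qa,q)$ with $\gcd(p,q)=1$. Among them are the pairwise non-proportional vectors
$$\mathbf k_i=((-1)^{i+1}\rho_i,q_i),\qquad0\le i<T.$$
The identities $n=q_i\rho_{i-1}+q_{i-1}\rho_i$ and $\rho_{i-1}=b_{i+1}\rho_i+\rho_{i+1}$ give
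$$b_{i+1}\le w(\mathbf k_i)\le b_{i+1}+2.\tag{5}$$
By Legendre's theorem, a reduced fraction with $|a/n-p/q|<1/(2q^2)$ is a convergent. Hence every primitive vector of weight greater than 2 is some $\pm\mathbf k_i$.

The next lemma collects standard estimates. A counterpart of (iv) for the $L^2$ discrepancy is in Borda (2021).

**Lemma 2.**

*(i) The box $|h_1|\le A$, $|h_2|\le B$ contains at most $\max(1,4AB/n)$ vectors of $\mathcal P$.*

*(ii) If distinct $\mathbf h,\mathbf h'\in\mathcal P$ have weights at least $W$ and $\bar h_j\le\bar h_j'$, then $\bar h'_j\ge(W-1)\bar h_j$.*

*(iii) For $K\ge1$, with sums over $\mathcal P$,*
$$\sum_{w(\mathbf h)<1/K}w(\mathbf h)^{2m}\le CK^{-1/2}\log n,\qquad\sum_{w(\mathbf h)\le2}w(\mathbf h)^{2m}\le C\log n.$$

*(iv) We have $n^{2m}\sigma^2\asymp\tau^2\asymp\sum_ib_i^{2m}\ge\log n$.*

*Proof.* The determinant of two dual vectors is a multiple of $n$. If the box contains $k\ge2$ vectors of $\mathcal P$, order them and their negatives by angle. Consecutive vectors form with the origin $2k$ non-overlapping triangles in the box, each of area at least $n/2$. This proves (i).

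For (ii), with $j=1$ say, we have
$$n\le\bar h_1\bar h_2'+\bar h_1'\bar h_2\le(n/W)(1+\bar h_1'/\bar h_1).$$

For $Y\ge n$, the set $\{r(\mathbf h)\le Y\}$ is covered by the boxes with $A=2^{i+1}$ and $B=2^{-i}Y$, where $0\le i\le\log_2Y$. By (i), it contains at most $C(Y/n)\log Y$ vectors of $\mathcal P$. Summing over dyadic ranges bounds the first sum in (iii) by $C\log(2Kn)/K$. The case $K=1$, together with the count for $Y=n$, bounds the second.

Finally, $n=q_T\le\prod_i(1+b_i)$, so $\sum_ib_i\ge\log n$. With (5) and (iii), this gives $\tau^2\asymp\sum_ib_i^{2m}$. Now $\sigma^2=\sum_{\mathcal P}\|\psi_{\mathbf h}\|_2^2$. Its upper bound follows from (3), and its lower bound from (4) applied to the $\mathbf k_i$. □

### 3.2. Limit theorems

In one dimension the dual lattice is a single line, which explains why one Bernoulli polynomial appears. In two dimensions, infinitely many phases $\mathbf h\cdot\mathbf U$ are determined by only two uniforms. Asymptotically, they can nevertheless be replaced by independent ones.

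**Theorem 3.** *Let $f\in\mathcal F_{2,m}$ with $\Delta_2(f)\ne0$, and put $G=\sum_{\mathbf h\in\mathcal P}\psi_{\mathbf h}(V_{\mathbf h})$. Then*
$$\lim_{n\to\infty}\ \max_{\gcd(a,n)=1}W_2\big(g_n(\mathbf U)/\sigma,\ G/\sigma\big)=0.$$

The proof is in Appendix A. For $m=1$, (2) and Lemma 2(iv) show that $E_2$ may replace $g_n(\mathbf U)$ here and in the next two results.

**Corollary 4.** *Under the same assumptions, $g_n(\mathbf U)/\sigma$ converges in law to $N(0,1)$ along a sequence of rules if and only if*
$$\max_ib_i^{2m}\Big/\sum_ib_i^{2m}\longrightarrow0.$$

*Proof.* By Theorem 3 we may work with $G$. By (5) and Lemma 2(iv), the condition is equivalent to $\max_{\mathcal P}w^m/\tau\to0$. Suppose that it holds. The two axis terms of $G/\sigma$ tend to zero in $L^2$, and the other terms are uniformly $o(1)$ by (4). Lindeberg's theorem gives the CLT.

If it fails, then along a subsequence there are off-axis vectors with $w(\mathbf h)^m\ge c\tau$. Along a further subsequence, $\psi_{\mathbf h}/\sigma$ converges uniformly to a bounded, centered, nonzero function, and the rest of $G/\sigma$ converges in law. The limit then has a bounded nonconstant independent summand. It is not normal, since by Cramér's theorem the independent summands of a normal variable are normal. □

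**Theorem 5.** *Let $f\in\mathcal F_{2,m}$ with $\Delta_2(f)\ne0$. The limit laws of $g_n(\mathbf U)/\sigma$ along convergent sequences of rules are exactly the laws of variance 1 of the form*
$$c_0Z+\sum_{k\ge1}c_k\Phi(V_k)+c'\Phi_{1,q'}(V')+c''\Phi_{2,q''}(V'').\tag{6}$$
*Here $Z$ is an independent standard normal, $q',q''$ are positive integers, and the coefficients are square summable. They are arbitrary reals if $m$ is odd, and nonnegative if $m$ is even.*

*Proof.* Take a convergent sequence along which there is a limit. For each rule, list the off-axis vectors of $\mathcal P$ by decreasing weight as $\mathbf h^{(1)},\mathbf h^{(2)},\dots$. The coefficient $(h_1^{(k)}h_2^{(k)})^{-m}/\sigma$ is $O(k^{-1/2})$ by Lemma 2(iv), and is positive for even $m$.

Pass to a subsequence on which, for each $k$, this coefficient converges and each coordinate of $\mathbf h^{(k)}$ is either eventually constant or tends to infinity in absolute value. The two coordinates cannot both be constant, because the sequence is convergent. Replacing $\mathbf h$ by $-\mathbf h$ does not change the law of $G$, so we may assume that a constant coordinate is positive. Then $\Phi_{\mathbf h^{(k)}}$ tends to $\Phi$ or to some $\Phi_{j,q}$. A nonzero limiting coefficient forces the weight to tend to infinity. By Lemma 2(ii), for each $j$, at most one such vector has a constant $j$th coordinate.

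If $k_n\to\infty$ slowly enough, the first $k_n$ terms of $G/\sigma$ therefore converge in $W_2$ to the non-normal part of (6). The remaining off-axis terms are independent of them and uniformly small, and their total variance converges. Lindeberg's theorem gives the term $c_0Z$, and the total variance is 1.

For the converse, a diagonal argument shows that the set of limit laws is weakly closed. The term $c_0Z$ is a limit of sums $c_0N^{-1/2}\sum_{k\le N}\Phi(V_k)/\|\Phi\|_2$. It thus suffices to realize (6) when $c_0=0$ and the other coefficients form a finite list $c'',c_1,\dots,c_l,c'$ of nonzero numbers.

For a large integer $N$, define $a/n$ by the following partial quotients.

- Begin with $(q'')$ or $(1,q''-1)$. If $q''=1$, use $(1)$ or the empty word instead. Either choice gives a convergent with denominator $q''$.
- For each number $x$ in the list, in order, append the large quotient $\lceil N|x|^{1/m}\rceil$. A quotient 1 may be inserted between consecutive large quotients.
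- End with $q'$.

The two initial words have lengths of opposite parity. Together with the optional 1's, this lets us prescribe the parity of the position of every large quotient. If $b_{i+1}$ is the one attached to $x$, arrange that $(-1)^{i+1}$ is the sign of $x$. For $\mathbf h=\mathbf k_i$, (5) then gives
$$(n/N)^m(h_1h_2)^{-m}\to x\qquad(N\to\infty).$$
The first of these vectors has second coordinate $q''$. The last has first coordinate $\pm\rho_{T-2}=\pm q'$. All their other coordinates tend to infinity in absolute value. Up to the harmless change $\mathbf h\to-\mathbf h$, their functions $\Phi_{\mathbf h}$ converge to those required in (6).

By (3), (5) and Lemma 2(iii), all other lines contribute $O(\log n)=O(\log N)$ to the variance of $n^mG$. So $(n/N)^mG$ converges to (6) in $W_2$, and $(n/N)^m\sigma\to1$. Finally, $n\ge cN^2$ and all weights are $O(N)$, so $r(\mathbf h)\ge cN$ on $L^*\setminus\{\mathbf 0\}$ and the sequence is convergent. Theorem 3 completes the proof. □

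### 3.3. Examples

**Example 1.** For Fibonacci rules, all $b_i$ can be taken equal to 1. The CLT therefore holds for every integrand covered by Theorem 3, with $\sigma\asymp n^{-m}\sqrt{\log n}$.

**Example 2.** For $f(\mathbf u)=u_1u_2$ and $m=1$, we have $\Phi_{j,q}=\Phi=-B_2/2$. The limits in Theorem 5 are the standardized variables $c_0Z+\sum_kc_kB_2(V_k)$. If one of the $T$ quotients of a Fibonacci rule, in an odd position, is changed to $T$, then $\sigma\asymp(\log n)/n$ and the limit becomes $\sqrt{180}\,B_2(V)$.

## 4. Error distribution for high-dimensional integrals

### 4.1. Setting and main result

We now take $m=1$ and allow $s=\infty$. Fix weights $0<\gamma_j\le1$ with $\sum_j\gamma_j<\infty$, taking $\gamma_j=1$ if $s$ is finite. Let $\mathcal G_s$ be the class of continuous real functions on $[0,1]^s$ such that, for every finite set $\mathfrak u$, the derivative $\partial_{\mathfrak u}f$ is continuous and
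$$\|\partial_{\mathfrak u}f\|_\infty\le C_f\prod_{j\in\mathfrak u}\gamma_j.$$
For finite $s$ this is $\mathcal F_{s,1}$. For $s=\infty$, we use the product topology and finitely supported frequencies $\mathbf h$. Equations (1) and (2) and Lemma 1 remain valid, with the same proofs.

We measure the quality of a rule by
$$R^2=\sum_{\mathbf 0\ne\mathbf h\in L^*}\omega(\mathbf h)^2,\qquad\omega(\mathbf h)=\prod_{j:\,h_j\ne0}\frac{\gamma_j}{|h_j|}.$$
Lemma 1 gives $|\hat f(\mathbf h)|\le C_f\,\omega(\mathbf h)$, and hence $\sigma\le C_fR$. For prime $n$, the usual averaging argument (see Kuo, 2003) gives rules with $R=O(\eta_n)$, where
$$\eta_n=\inf_{1<p\le2}\Big[\frac1{n-1}\prod_j\big(1+2\zeta(p)\gamma_j^p\big)\Big]^{1/p}.\tag{7}$$
We have $1/n\le\eta_n=n^{-1+o(1)}$. For finite $s$, taking $p=1+1/\log n$ gives $\eta_n=O((\log n)^s/n)$. A *scale* is a sequence $\beta_n\to0$ such that $\beta_n/\eta_n\to\infty$, however slowly.

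**Theorem 6.** *Let $\nu$ be a centered law with finite variance, and let $\varepsilon>0$. For every sufficiently large even $t$, there is a centered random variable $X$ with $W_2(X,\nu)<\varepsilon$ and the following property. For every $t\le s\le\infty$ and every scale $\beta_n$, there are rules, one for each large prime $n$, such that $R=O(\beta_n)$ and*
$$g_n(\mathbf U)/\beta_n\longrightarrow\Delta_t(f)\,X\quad\text{in }W_2,\qquad\text{for every }f\in\mathcal G_s.$$
*The same limit holds for $E_2/\beta_n$.*

When $\Delta_t(f)\neq0$, the integrand thus affects the limit only through a nonzero factor. To prove the theorem, we make a sublattice of small rank carry nearly all the error, and then adjust its shape.

### 4.2. Rules with a prescribed dual sublattice

Fix $d\ge2$ and put $\kappa=(d+1)(d+2)$. A real linear form $\lambda$ on $\mathbb R^d$ is *Diophantine* if $|\lambda(\mathbf z)|\ge c\|\mathbf z\|^{-d}$ for some $c>0$ and all nonzero $\mathbf z\in\mathbb Z^d$. Almost all forms are Diophantine by the Borel–Cantelli lemma, since $\sum_{\mathbf z\ne\mathbf 0}\|\mathbf z\|^{-d-1}<\infty$.

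A system $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_t)$ of Diophantine forms is *admissible* if:

- $\lambda_1=\dots=\lambda_\kappa$;
- for some $t'\ge\kappa$ with $t-t'\ge(d+2)(t'+d)$, any $d$ of the forms $\lambda_{t'+1},\dots,\lambda_t$ are linearly independent.

For each $\mathbf z$, all but at most $d-1$ of these last forms then satisfy $|\lambda_j(\mathbf z)|\ge c\|\mathbf z\|$. In this subsection, constants may depend on the system and on the weights.

For large $H$, we define integer forms $\ell_1,\dots,\ell_t$. For $j>\kappa$, obtain $\ell_j$ by rounding the coefficients of $H\lambda_j$. Obtain $\ell$ in the same way from $H\lambda_1$, and let the first $\kappa$ forms consist of $d+2$ copies of the group
$$\ell(\mathbf z),\quad\ell(\mathbf z)+z_1,\quad\dots,\quad\ell(\mathbf z)+z_d.\tag{8}$$
Then $|\ell_j(\mathbf z)-H\lambda_j(\mathbf z)|\le C\|\mathbf z\|$ for all $j$. Put $A\mathbf z=(\ell_1(\mathbf z),\dots,\ell_t(\mathbf z))$ and $M=A\mathbb Z^d$. The map $A$ is injective by (8).

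**Lemma 7.** *For large $H$ and $n\ge H^t$,*
$$r(A\mathbf z)\ge cH^t\|\mathbf z\|^d\qquad(\mathbf 0\ne\mathbf z\in\mathbb Z^d),\tag{9}$$
$$\sum_{\mathbf h\in(M+n\mathbb Z^t)\setminus M}r(\mathbf h)^{-2}\le Cn^{-2}.\tag{10}$$

*Proof.* We have $|\ell_j(\mathbf z)|\ge cH\|\mathbf z\|^{-d}-C\|\mathbf z\|$. Using this when $H\|\mathbf z\|^{-d-1}$ is large, and the bound 1 otherwise, gives
$$\max(1,|\ell_j(\mathbf z)|)\ge cH\|\mathbf z\|^{-d-1}.$$
At least $t-t'-d+1$ forms satisfy the stronger bound $|\ell_j(\mathbf z)|\ge cH\|\mathbf z\|$. Multiplying proves (9), because
$$(t-t'-d+1)-(d+1)(t'+d-1)\ge d.$$

For (10), let $\langle x\rangle=\max(1,\operatorname{dist}(x,n\mathbb Z))$. The sum of $\bar k^{-2}$ over $k\equiv x\pmod n$ is at most $C\langle x\rangle^{-2}$. It is at most $Cn^{-2}$ if a residue of least absolute value is omitted. Each element of $M+n\mathbb Z^t$ is congruent to some $A\mathbf z$ with $\|\mathbf z\|\le n/2$. For such $\mathbf z$, the triangle inequality shows that each group (8) contains a form with $\langle\ell_j(\mathbf z)\rangle\ge\|\mathbf z\|/2$.

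The classes with $\|\mathbf z\|>\sqrt n$ therefore contribute at most
$$C\sum_{\|\mathbf z\|>\sqrt n}\|\mathbf z\|^{-2(d+2)}=O(n^{-2}).$$
If $\|\mathbf z\|\le\sqrt n$, then $\|A\mathbf z\|\le CH\sqrt n<n/2$, so the coordinates of $A\mathbf z$ are least residues. Any other vector of its class differs from it in some coordinate, and at least $d+1$ groups avoid that coordinate. These other vectors contribute at most $Cn^{-2}\max(1,\|\mathbf z\|)^{-2(d+1)}$. Summing over $\mathbf z$ proves (10). □

Letting $H\to\infty$ in (9) gives $|\prod_j\lambda_j(\mathbf z)|\ge c\|\mathbf z\|^d$. We can therefore define a real centered function in $L^2([0,1)^d)$ by
$$\Psi_{\boldsymbol\lambda}(\mathbf v)=\sum_{\mathbf 0\ne\mathbf z\in\mathbb Z^d}\frac{e(\mathbf z\cdot\mathbf v)}{\prod_{j=1}^t(-2\pi\mathrm i\lambda_j(\mathbf z))}.$$
Below, $\mathbf V$ is uniform on $[0,1)^d$.

**Proposition 8.** *Let $\boldsymbol\lambda$ be admissible, let $t\le s\le\infty$, and let $\beta_n$ be a scale. There are rules, one for each large prime $n$, with $R=O(\beta_n)$ and such that $g_n(\mathbf U)/\beta_n\to\Delta_t(f)\Psi_{\boldsymbol\lambda}(\mathbf V)$ in $W_2$ for every $f\in\mathcal G_s$.*

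*Proof.* Take $H=\beta_n^{-1/t}$. Then $H\to\infty$, and $H^t\le n$ for large $n$. View $M$ as a subset of $\mathbb Z^s$ by appending zeros, and let $\Lambda=M+n\mathbb Z^s$.

Choose $(a_1,\dots,a_t)$ uniformly in the subspace of $\mathbb F_n^t$ orthogonal to $M$. Choose the other $a_j$ independently and uniformly in $\{1,\dots,n-1\}$. Then $\Lambda\subseteq L^*$, and each $\mathbf h\notin\Lambda$ belongs to $L^*$ with probability at most $1/(n-1)$. By (9) and (10), $M+n\mathbb Z^t$ contains no unit vector for large $n$. The probability that some $a_j$ vanishes is therefore at most $t/n$.

Take $p$ that attains the infimum (7) within a factor of 2. The product in (7) equals $\sum_{\mathbf h}\omega(\mathbf h)^p$. By Markov's inequality, with probability at least $1/2$,
$$\Big(\sum_{\mathbf h\in L^*\setminus\Lambda}\omega(\mathbf h)^2\Big)^{1/2}\le\Big(\sum_{\mathbf h\in L^*\setminus\Lambda}\omega(\mathbf h)^p\Big)^{1/p}\le4\eta_n.$$
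Fix a vector $\mathbf a$ with this property and no zero coordinate.

The sum of $\omega^2$ over $\Lambda$ is its sum over $M+n\mathbb Z^t$, multiplied by
$$\prod_{j>t}\big(1+2\zeta(2)\gamma_j^2/n^2\big)=1+O(n^{-2}).$$
Since $\omega\le1/r$, Lemma 7 shows that the sum over $\Lambda\setminus M$ is $O(n^{-2})$, and that the sum over $M\setminus\{\mathbf 0\}$ is $O(\beta_n^2)$. Hence $R=O(\beta_n)$, and
$$\Big\|g_n(\mathbf U)-\sum_{\mathbf z\ne\mathbf 0}\hat f(A\mathbf z)e(\mathbf z\cdot\mathbf V)\Big\|_2=O(\eta_n)=o(\beta_n),$$
where $\mathbf V=A^{\mathsf T}(U_1,\dots,U_t)\bmod1$. This vector is uniform because $A$ is injective.

For fixed $\mathbf z\ne\mathbf 0$, we have $\ell_j(\mathbf z)/H\to\lambda_j(\mathbf z)\ne0$. By Lemma 1, $H^t\hat f(A\mathbf z)$ converges to the coefficient of $\Delta_t(f)\Psi_{\boldsymbol\lambda}$ at $\mathbf z$. By (9), it is bounded by the square-summable sequence $C\|\mathbf z\|^{-d}$. Dominated convergence and Parseval's identity finish the proof. □

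### 4.3. Approximating a prescribed distribution

The coefficients of $\Psi_{\boldsymbol\lambda}$ are homogeneous in $\mathbf z$, so we can control only one of them on each line. The next lemma shows that this is enough.

**Lemma 9.** *Let $\nu$ be centered with finite variance, and let $\varepsilon>0$. There are $d\ge2$, pairwise non-proportional primitive vectors $\mathbf z_1,\dots,\mathbf z_I\in\mathbb Z^d$, and nonzero reals $c_i$, such that*
$$P(\mathbf v)=\sum_{i=1}^I2c_i\cos(2\pi\mathbf z_i\cdot\mathbf v)\tag{11}$$
*satisfies $W_2(P(\mathbf V),\nu)<\varepsilon$.*

*Proof.* Let $F^{-1}$ be the quantile function of $\nu$. The function $F^{-1}(|2x-1|)$ has law $\nu$ and is even on the circle. Choose a Fourier partial sum $\varphi(x)=\sum_{0<|k|\le K}\alpha_ke(kx)$ within $\varepsilon/2$ of it in $L^2$. The $\alpha_k$ are real. On $[0,1)^d$, define
$$\Theta(\mathbf v)=\varphi\Big(v_1+\frac1{2K}\sum_{j=2}^d(v_j-1/2)\Big).$$
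Conditioning on the last $d-1$ coordinates shows that $\Theta(\mathbf V)$ has the law of $\varphi(V)$. The Fourier coefficient of $\Theta$ at $(k,y_2,\dots,y_d)$ vanishes unless $0<|k|\le K$. In that case it equals $\alpha_k\prod_{j\ge2}\chi_k(y_j)$, where
$$\chi_k(y)=\int_0^1e\Big(\frac{k(v-1/2)}{2K}-yv\Big)dv=\frac{\sin(\pi k/(2K))}{\pi(k/(2K)-y)}.$$
These numbers are real and nonzero, and $\sum_y\chi_k(y)^2=1$.

If such a frequency is not primitive, some prime divisor of $k$ divides every $y_j$, so no $y_j$ equals 1. The squared $L^2$ norm of the non-primitive part of $\Theta$ is therefore at most
$$\sum_{0<|k|\le K}\alpha_k^2\big(1-\chi_k(1)^2\big)^{d-1},$$
which tends to zero as $d\to\infty$. Take $d$ large, delete this part, and truncate the rest symmetrically. The result is a real polynomial with real Fourier coefficients, so it has the form (11). If it is zero, add one small term. □

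**Lemma 10.** *Let $P$ be as in (11), and let $\varepsilon>0$. For every sufficiently large even $t$, some admissible system of $t$ forms satisfies $\|\Psi_{\boldsymbol\lambda}-P\|_2<\varepsilon$.*

*Proof.* Let $\theta=2^{1/d}$. For nonzero $\mathbf x\in\mathbb Z^d$, the algebraic integer $\sum_kx_k\theta^{k-1}$ has a nonzero integer norm, and its conjugates are $O(\|\mathbf x\|)$. This gives Liouville's inequality
$$\Big|\sum_{k=1}^dx_k\theta^{k-1}\Big|\ge c\|\mathbf x\|^{1-d}.$$
For each $i$, choose unimodular coordinates $(y_1,\dots,y_d)$ on $\mathbb Z^d$ in which $\mathbf z_i=(1,0,\dots,0)$. For a nonzero integer $Q$, put
$$\xi_i(\mathbf z)=\sum_{k=2}^d\theta^{k-1}y_k,\qquad\xi_{i,Q}(\mathbf z)=\xi_i(\mathbf z)+y_1/Q.$$
Liouville's inequality gives $|\xi_{i,Q}(\mathbf z)|\ge c|Q|^{-d}\|\mathbf z\|^{1-d}$ for $\mathbf z\ne\mathbf 0$, so $\xi_{i,Q}$ is Diophantine. It also gives $|\xi_i(\mathbf z)|\ge c\|\mathbf z\|^{1-d}$ for $\mathbf z\notin\mathbb Z\mathbf z_i$. Use the second bound when $|Q|\ge C\|\mathbf z\|^d$ with $C$ large, and the first otherwise. Uniformly in $Q$, we obtain
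$$|\xi_{i,Q}(\mathbf z)|\ge c\|\mathbf z\|^{-2d^2}\qquad(\mathbf z\notin\mathbb Z\mathbf z_i).\tag{12}$$

Let $t'=\kappa+I$. Our system consists of $\kappa$ copies of a fixed Diophantine form, then $\xi_{1,Q_1},\dots,\xi_{I,Q_I}$, and then $t-t'$ fixed Diophantine forms, any $d$ of which are independent. Let $\Pi$ be the product of the $t-I$ fixed forms. For all large $t$, the system is admissible and
$$|\Pi(\mathbf z)|\ge c\|\mathbf z\|^{t-t'-d+1-d(\kappa+d-1)}\ge c\|\mathbf z\|^{2d^2I+d}.\tag{13}$$
Fix such an even $t$, and define
$$x_i=c_i\,\Pi(\mathbf z_i)\prod_{j\ne i}\xi_j(\mathbf z_i)\ne0,\qquad Q_i=\lfloor Nx_i\rfloor,\qquad D_N(\mathbf z)=N\,\Pi(\mathbf z)\prod_i\xi_{i,Q_i}(\mathbf z).$$
As $N\to\infty$, we have $1/D_N(k\mathbf z_i)\to c_ik^{-t}$ for $k\ne0$, while $1/D_N(\mathbf z)\to0$ off the lines $\mathbb Z\mathbf z_i$.

A nonzero $\mathbf z$ lies on at most one of these lines, and on the $i$th line we have $N|\xi_{i,Q_i}(\mathbf z)|\ge N/|Q_i|\ge c$. So (12) and (13) give $|D_N(\mathbf z)|\ge c\|\mathbf z\|^d$, uniformly for large $N$. By dominated convergence,
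$$\sum_{\mathbf z\ne\mathbf 0}\frac{e(\mathbf z\cdot\mathbf v)}{D_N(\mathbf z)}\longrightarrow\sum_ic_i\sum_{k\ne0}k^{-t}e(k\mathbf z_i\cdot\mathbf v)\quad\text{in }L^2.$$
Since $t$ is even, the squared distance from this limit to $P$ is $2(\zeta(2t)-1)\sum_ic_i^2$. This is less than $\varepsilon^2$ for all large $t$. Now take $N$ large, and multiply the last form by the real number $N(-2\pi\mathrm i)^{-t}$. The system stays admissible, and the series on the left is its function $\Psi_{\boldsymbol\lambda}$. □

*Proof of Theorem 6.* Apply Lemmas 9 and 10 with tolerance $\varepsilon/2$, put $X=\Psi_{\boldsymbol\lambda}(\mathbf V)$, and use Proposition 8. The statement for $E_2$ follows from (2), because $n\beta_n\to\infty$. □

### 4.4. Exact limits for a fixed integrand

**Corollary 11.** *Let $f\in\mathcal G_\infty$ satisfy $\Delta_t(f)\ne0$ for infinitely many even $t$. Let $\nu$ be any probability law on $\mathbb R$, and let $\beta_n$ be a scale. There are rules, one for each large prime $n$, with $R\le\beta_n\log n$ and such that both $g_n(\mathbf U)/\beta_n$ and $E_2/\beta_n$ converge in law to $\nu$.*

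*Proof.* By truncating $\nu$ and adding a distant atom of small mass, we obtain centered laws $\nu_k$ with bounded support that converge weakly to $\nu$. For each $k$, Lemmas 9 and 10 give a system of even size $t_k$ with $\Delta_{t_k}(f)\ne0$ and $W_2(\Psi_{\boldsymbol\lambda}(\mathbf V),\nu_k)<1/k$. Multiply its last form by $\Delta_{t_k}(f)$, which divides $\Psi_{\boldsymbol\lambda}$ by that number.

Proposition 8 then gives a $k$th family of rules satisfying $W_2(g_n(\mathbf U)/\beta_n,\nu_k)<2/k$ and $R\le\beta_n\log n$ for all primes $n\ge N_k$. Take $N_k$ strictly increasing, and use the $k$th family when $N_k\le n<N_{k+1}$. For $E_2$, use (2). □

In a fixed finite dimension, all laws can be reached along subsequences if we may choose the integrand. The construction below is analogous to those known for ergodic sums (Volný, 1990).

**Proposition 12.** *Let $2\le s<\infty$, and fix a convergent sequence of rules. There is a periodic $C^\infty$ function $f$ such that every probability law on $\mathbb R$ is the limit, along a subsequence and after rescaling, of both $g_n(\mathbf U)$ and $E_2$.*

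*Proof.* By the approximations above, the laws of $\varphi(V)$ are weakly dense when $\varphi$ ranges over the real centered trigonometric polynomials. Let $(\varphi_k)$ run infinitely often through a countable family with the same property.

Choose $n_k$, $\mathbf h_k$ and $\delta_k$ inductively. Take $n_k>n_{k-1}$ so large that its dual lattice contains no frequency of $\varphi_i(\mathbf h_i\cdot\mathbf u)$ for $i<k$, and that $s\|\varphi_k'\|_\infty n_k^{1/s-1}\le1/k$. By Minkowski's theorem, this lattice contains a nonzero $\mathbf h_k$ with $\|\mathbf h_k\|\le n_k^{1/s}$. Choose $\delta_k>0$ so that the $C^k$ norm of $\delta_k\varphi_k(\mathbf h_k\cdot\mathbf u)$ is at most $2^{-k}\min(1,\delta_1,\dots,\delta_{k-1})$.

The sum $f(\mathbf u)=\sum_k\delta_k\varphi_k(\mathbf h_k\cdot\mathbf u)$ is smooth, and (1) gives
$$|g_{n_k}(\mathbf u)/\delta_k-\varphi_k(\mathbf h_k\cdot\mathbf u)|\le2^{-k}.$$
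The last function has the law of $\varphi_k(V)$ and varies by at most $1/k$ on each grid cube. Both claims follow. □

### 4.5. Examples

**Example 3.** The function $f(\mathbf u)=\exp(\sum_{j\ge1}u_j/j^2)$ belongs to $\mathcal G_\infty$ with $\gamma_j=j^{-2}$, and $\Delta_t(f)=\mu/(t!)^2>0$. Take $\beta_n=\eta_n\log n$. By Corollary 11, rules with root mean square error at most $n^{-1+o(1)}$ can give this integrand a normal, a Cauchy, a two-point, or any other limit law.

**Example 4.** For $f(\mathbf u)=u_1\cdots u_s$, we have $\Delta_t(f)=2^{t-s}\ne0$. Consider the Student interval at a fixed level, based on a fixed number $k\ge2$ of independent shifts. There is a $b>0$ such that it misses $\mu$ whenever all $k$ errors, divided by $\beta_n\Delta_t(f)$, lie in $(1-b,1+b)$.

Apply Theorem 6 to the centered two-point law with mass $1-\delta$ at 1. Then $\mathbb P[|X-1|\ge b]\le\delta+\varepsilon^2/b^2$, so the upper limit of the coverage probability is at most $k(\delta+\varepsilon^2/b^2)$. For large enough $s$, the asymptotic coverage can thus be arbitrarily close to zero, even though the integrand is a polynomial and the rules have $R=O((\log n)^{s+1}/n)$. These rules are built for the purpose, and the example makes no claim about those returned by the usual search algorithms.

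## Appendix A: Proof of Theorem 3

We compare cumulants, as in the dependency-graph method of Janson (1988). The joint cumulant of $p$ bounded variables is multilinear, and its absolute value is at most $C_p$ times the product of their supremum norms. It depends only on the expectations of the products of subsets of the variables. It vanishes if the variables split into two nonempty groups across which all these expectations factorize.

*Truncation.* Fix an integer $K\ge1$. List the vectors of $\mathcal P$ of weight at least $1/K$ as $\mathbf h^1,\mathbf h^2,\dots$, so that $x_i=\max(1,|h_1^i|)$ is nondecreasing. The list is finite, and $|h_2^i|\le Kn/x_i$. Put $w_i=w(\mathbf h^i)$ and
$$X_i(v)=n^m\sum_{0<|k|\le K}\hat f(k\mathbf h^i)e(kv),\qquad S=\sum_iX_i(\mathbf h^i\cdot\mathbf U),\qquad\tilde S=\sum_iX_i(V_{\mathbf h^i}).$$
By orthogonality, (3), and Lemma 2(iii)–(iv),
$$\|n^mg_n(\mathbf U)-S\|_2^2=\|n^mG-\tilde S\|_2^2\le CK^{-1/2}\tau^2,\tag{14}$$
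with $C$ independent of $K$. Also $\|X_i\|_\infty\le C_Kw_i^m$. The variables $S$ and $\tilde S$ are centered and have the same variance.

Fix $p\ge3$ and put $D=pK$. Call an integer combination of the $\mathbf h^i$ *short* if the absolute values of its coefficients sum to at most $D$. Every frequency in a product of at most $p$ variables $X_i(\mathbf h^i\cdot\mathbf U)$ is a short combination. The difference between the $p$th cumulants of $S$ and $\tilde S$ is the sum of the joint cumulants of these variables over all $p$-tuples of indices that are not all equal. We show that two kinds of tuples contribute nothing.

*Tuples with a large gap.* By Lemma 2(i), any interval $[x,2x]$ contains at most $8K$ of the $x_i$. Hence there is an integer $g$, depending only on $p$ and $K$, such that $x_{i+g}\ge4DKx_i$ whenever both terms are defined.

Let $j-i>2g$. Suppose that $\mathbf v$ is a short combination of vectors with indices at most $i$, and also of vectors with indices at least $j$. Then $|v_1|\le Dx_i$ and $|v_2|\le DKn/x_j$. For $l=i+g$ and $l=i+g+1$, we obtain
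$$|\det(\mathbf v,\mathbf h^l)|\le DKn\Big(\frac{x_i}{x_l}+\frac{x_l}{x_j}\Big)\le\frac n2.$$
These determinants are multiples of $n$, so both vanish. The two vectors $\mathbf h^l$ are independent, and hence $\mathbf v=\mathbf 0$. The relevant expectations therefore factorize across any gap larger than $2g$ in the sorted tuple, and the cumulant of such a tuple is zero.

*Tuples with only large weights.* Suppose that every weight in the tuple is at least $D+2$. By Lemma 2(ii), any two of its indices $i<j$ satisfy $x_j\ge(D+1)x_i$. Consider a short combination of its distinct vectors with at least two nonzero coefficients. The first coordinate of the term with the largest index exceeds, in absolute value, the total of the others. So no nontrivial short combination vanishes. The expectations again factorize, and the cumulant is zero unless all indices are equal.

*The remaining tuples.* Each remaining tuple has diameter at most $2gp$ and contains a weight smaller than $D+2$. If $w_i$ is its largest weight, its cumulant is at most $C_{p,K}w_i^{m(p-1)}$ in absolute value. Each index belongs to $O_{p,K}(1)$ such tuples. Since $p-1\ge2$,
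$$|\operatorname{cum}_p(S)-\operatorname{cum}_p(\tilde S)|\le C_{p,K}\sum_iw_i^{m(p-1)}\le C_{p,K}\,\tau^{p-1}.$$
As $\tau^2\ge c\log n$, the $p$th cumulants of $S/\tau$ and $\tilde S/\tau$ differ by $o(1)$, uniformly in $a$.

*Conclusion.* The terms of $\tilde S$ are independent and centered, so Hoeffding's lemma gives
$$\mathbb E\exp(y\tilde S/\tau)\le\exp(C_Ky^2)\qquad(y\in\mathbb R).$$
Every sequence of rules therefore has a subsequence along which $\tilde S/\tau$ converges, with all its moments, to a law determined by its moments. By the cumulant comparison, $S/\tau$ converges to the same law, also with all its moments. Thus $W_2(S/\tau,\tilde S/\tau)\to0$ uniformly in $a$. By (14) and $n^m\sigma\asymp\tau$,
$$\limsup_{n\to\infty}\ \max_{\gcd(a,n)=1}W_2\big(g_n(\mathbf U)/\sigma,\ G/\sigma\big)\le CK^{-1/4}.$$
Letting $K\to\infty$ proves the theorem. □
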